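# From MAX to MEDIAN: How the Aggregation Function Determines Model Size for Range Aggregate Queries

Claude

*Autonomous unpublished manuscript*

## Abstract

A model can be trained to answer range aggregate queries (RAQs) for any aggregation function. Known bounds on its size cover COUNT, SUM and, under distributional assumptions, AVG. We determine how the required size depends on the aggregation function, for arbitrary databases with $n$ records and $d$ predicate attributes, and for mean error $\varepsilon$ over uniformly random ranges. Aggregates that depend only on the relative frequencies of finitely many values fall into exactly three classes: at small fixed error they need $O(1)$, $\Theta(\log^d n)$ or $\omega(\log^d n)$ bits. One explicit quantity decides the class and gives the dependence on $\varepsilon$ in the middle class, up to logarithmic factors. For AVG and $d\ge3$, the optimal size is $\Theta(\varepsilon^{1-d}\log^d n)$. For MEDIAN and $d\ge2$, it is $\Theta(n\log n)$, so no model improves on storing the database by more than a constant factor. The lower bounds apply to every model. The upper bounds for the middle class are attained, up to the precision of the weights, by ReLU networks with two hidden layers and a fixed read-out.

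## 1 Introduction

Consider a database of customer ratings, each with a location, a time and a score. An analyst selects a region and a period, and asks for the highest, the average or the median score. A *query model* answers such a query approximately, without access to the database. It is useful only if it is much smaller than the data. We use this scenario as a running example.

Zeighami, Shahabi and Sharan [1] proposed NeuroSketch, which trains neural networks as query models and accepts any aggregation function. Their analysis, the DQD bound, is narrower than their system. It treats COUNT and SUM for i.i.d. data under a Lipschitz assumption. It treats AVG when the ranges also have large probability mass. Zeighami and Shahabi [2] later bounded the size that any model needs for COUNT and SUM on arbitrary databases, and listed other aggregates as a possible extension.

This leaves open which aggregation functions admit small models. COUNT and SUM give little guidance. Their error is measured relative to $n$, so a range with few records can be answered with zero. AVG and MEDIAN must be accurate on sparse ranges as well as dense ones.

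We answer the question with no assumption on the data. The three queries of the running example have very different costs. For fixed $d\ge3$, small $\varepsilon$ and large $n$, they are as follows.

| Aggregation function | Required bits |
|---|---|
| MIN, MAX | bounded independently of $n$ |
| AVG, VAR | $\Theta(\varepsilon^{1-d}\log^d n)$ |
| MEDIAN | $\Theta(n\log n)$ |

Our contributions are:

- We give upper and lower bounds on model size for every aggregate that depends only on the relative frequencies of finitely many values (Theorem 3.1). They imply that there are three classes, and that no growth rate lies strictly between $1$ and $\log^d n$ (Corollary 3.2).
- We find the optimal size for AVG and other Lipschitz aggregates, jointly in $n$ and $\varepsilon$. The bound is tight up to constants for $d\ge3$ (Theorem 3.3).
- We prove that aggregates with a jump, such as MEDIAN, cannot be compressed (Theorem 3.10).
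- We characterize the size for all other bounded aggregates up to a polynomial (Theorem 3.11), and we realize the bounds of Theorems 3.1 and 3.3 with neural networks (Proposition 3.12).

Sec. 2 defines the problem and Sec. 3 presents the results. Sec. 4 discusses related work and Sec. 5 concludes. The longer proofs are in Appendix A.

## 2 Problem Definition

**Problem Setting.** A database $D$ is a multiset of at most $n$ records, where $n\ge2$. A record has a position $\mathbf p\in[0,1]^d$ and a measure value in a set $V$. A query $\mathbf q=(\mathbf l,\mathbf u)$ selects the records with $l_j\le p_j<u_j$ for all $j$.

An *aggregate* $\varphi$ maps finite multisets of values to $[0,1]$. We set $\varphi(\emptyset)=0$. The *query function* $f_D(\mathbf q)$ is $\varphi$ applied to the values that $\mathbf q$ selects.

As in [1], we measure error in the 1-norm over all ranges:
$$\|f_D-\hat f\|_1=\mathbb E_{\mathbf q}|f_D(\mathbf q)-\hat f(\mathbf q)|.$$
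Here $\mathbf q$ is uniform on $\{0\le l_j<u_j\le1\text{ for all }j\}$, so it has density $2^d$.

**Problem Statement.** A model stored in $s$ bits, with any fixed inference procedure, can express at most $2^s$ functions. Following [2], we study the smallest sufficient $s$.

**Problem 1.** Find $\Sigma_\varphi(n,\varepsilon)$, the least $s$ for which some family of at most $2^s$ measurable functions contains, for every $D$, a function $\hat f$ with $\|f_D-\hat f\|_1\le\varepsilon$.

**Notation.** The dimension $d$ is fixed, and
$$\kappa=\max(1,d-1).$$
The letters $c,C$ and asymptotic notation hide positive constants. These depend only on $d$, and on $|V|$ when it is finite, unless we say otherwise. Inequalities between vectors are coordinatewise.

## 3 Aggregation Dependent Size Bound

Sec. 3.1 states the bound and Sec. 3.2 proves it. Sec. 3.3 treats MEDIAN, general aggregates and neural networks.

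### 3.1 Bound Statement

#### 3.1.1 Incorporating the Aggregation Function

We call $\varphi$ a *frequency aggregate* if its value is unchanged when every element of its input is repeated the same number of times. Examples are MIN, MAX, AVG, quantiles, MODE, and the population variance and standard deviation (VAR and STD).

For finite $V$, a frequency aggregate is a function $\varphi(\mathbf a)$ of a rational probability vector $\mathbf a=(a_v)_{v\in V}$. We compare such vectors by
$$\rho(\mathbf a,\mathbf b)=\max_{v:\,a_v>0}\left|\ln\frac{a_v}{b_v}\right|$$
when they have the same support, and set $\rho=\infty$ otherwise. The *sensitivity* of $\varphi$ is
$$\Phi(\varepsilon)=\sup\left\{\frac1{\rho(\mathbf a,\mathbf b)}\left(\frac{|\varphi(\mathbf a)-\varphi(\mathbf b)|}{\varepsilon}\right)^{\kappa}\ :\ \rho(\mathbf a,\mathbf b)\le1,\ \ |\varphi(\mathbf a)-\varphi(\mathbf b)|\ge\varepsilon\right\},$$
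with $\sup\emptyset=0$. This definition involves no database and no query.

#### 3.1.2 Theorem Statement

**Theorem 3.1.** *Let $\varphi$ be a frequency aggregate on a finite set $V$. Let $0<\varepsilon<1$ and $\Psi=\Phi(\varepsilon/4)+(4/\varepsilon)^\kappa$. Then*
$$c\,\Phi(C\varepsilon)\ \le\ \liminf_{n\to\infty}\frac{\Sigma_\varphi(n,\varepsilon)}{\log^dn}\ \le\ \sup_{n\ge2}\frac{\Sigma_\varphi(n,\varepsilon)}{\log^dn}\ \le\ C\,\Psi\log^C\Psi .$$

We say that $\varphi$ is *support-determined* if $\varphi(\mathbf a)$ depends only on which values occur. Every other frequency aggregate has $\Phi(\varepsilon)=\Omega_\varphi(\varepsilon^{-\kappa})$ for small $\varepsilon$ (Sec. 3.2.4). For these aggregates, the two sides of Theorem 3.1 agree up to logarithmic factors and a constant rescaling of $\varepsilon$.

**Corollary 3.2 (Three Classes).** *Every frequency aggregate on a finite set satisfies exactly one of the following.*

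*(a) It is support-determined, and $\Sigma_\varphi(n,\varepsilon)$ is bounded in $n$ for every $\varepsilon>0$.*

*(b) It is uniformly continuous in $\rho$ but not support-determined, and $\Sigma_\varphi(n,\varepsilon)=\Theta_{\varphi,\varepsilon}(\log^dn)$ for every small enough $\varepsilon$.*

*(c) It is not uniformly continuous in $\rho$, and $\Sigma_\varphi(n,\varepsilon)/\log^dn\to\infty$ for every small enough $\varepsilon$.*

For the usual members of class (b), the logarithmic gap disappears when $d\ge3$.

**Theorem 3.3.** *Let $\varphi$ be AVG or VAR on $V=[0,1]$, or a frequency aggregate on a finite set that is Lipschitz in $\rho$ and not support-determined. For all small enough $\varepsilon$ and all $n\ge\varepsilon^{-\kappa-1}$,*
$$\Sigma_\varphi(n,\varepsilon)=\Theta_\varphi\!\left(\frac{\log^dn}{\varepsilon^{d-1}}\right)\qquad\text{if }d\ge3.$$
*If $d\le2$, the size is $\Omega_\varphi(\varepsilon^{-1}\log^dn)$ and $O_\varphi(\varepsilon^{-1}\log^dn\,\log^C(1/\varepsilon))$.*

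**Small Models on Every Database.** AVG has a model of size polylogarithmic in $n$ however skewed the data is. This needs no independence, no smoothness and no lower bound on selectivity.

**Larger Databases Need Larger Models.** For a fixed smooth distribution, the DQD bound improves as $n$ grows. A guarantee over all databases behaves differently. A fixed budget of bits suffices only in class (a).

#### 3.1.3 Impact of the Aggregation Function

**Example 3.4.** Let $V\subset[0,1]$ be the finite set of scores in the running example, with $|V|\ge2$. MAX is in class (a). Since $\mathrm{VAR}(\mathbf a)=\frac12\sum_{v,v'}a_va_{v'}(v-v')^2$, moving $\mathbf a$ by $\rho$ changes STD by a factor of at most $e^\rho$. Thus STD is Lipschitz and Theorem 3.3 applies. MEDIAN is in class (c).

**Example 3.5.** Let $V=\{0,1\}$ and $\varphi(\mathbf a)=|a_1-\frac12|^\alpha$ with $0<\alpha\le1$. Changing $\varphi$ by a small amount $t$ requires $\rho$ of order $t^{1/\alpha}$, so $\Phi(\varepsilon)=\Theta_\alpha(\varepsilon^{-\max(\kappa,1/\alpha)})$. The exponent of $1/\varepsilon$ is set by the dimension when $\alpha\ge1/\kappa$, and by the aggregate otherwise.

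### 3.2 Bound Proof

#### 3.2.1 Analysis Framework

As one endpoint of a query moves, the number of selected records doubles at most about $\log n$ times. Each doubling allows about $1/\rho$ changes of size $\rho$ in the frequencies. The lower bound makes these changes independently along all $d$ axes, and then packs many copies of the construction into a small part of the query space. The upper bound subdivides space only where the count crosses a power of two.

#### 3.2.2 Bounding the Size from Below

We use a standard packing argument.

**Packing.** Suppose that $T$ disjoint, equally likely sets of queries have total probability $p$. Suppose that for every $\mathbf z\in\{0,1\}^T$ some database has the constant answer $y_i(z_i)$ on the $i$-th set, where $|y_i(0)-y_i(1)|\ge\Delta$. Then
$$\varepsilon\le p\Delta/16\quad\Longrightarrow\quad\Sigma_\varphi(n,\varepsilon)\ge T/8.\tag{1}$$
To see this, note that a Hamming ball of radius $T/4$ contains at most $2^Te^{-T/8}$ strings, by Hoeffding's inequality. So there are at least $e^{T/8}$ strings at pairwise distance at least $T/4$. Their query functions are at distance at least $p\Delta/4>2\varepsilon$, and need distinct models.

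**Lemma 3.6 (Sites).** *For every integer $R\ge1$ there are $R^\kappa$ disjoint cubes, called sites, each with an associated set of queries. These sets are disjoint and equally likely, and their total probability is $(2d)^{-d}/R$. Conditioned on the set of a site, the query meets no other site, $\mathbf l$ lies below the site in every coordinate, and $\mathbf u$ is uniform in the site.*

*Proof.* For $d=1$, split $[0,1)$ into $R$ equal intervals. The sites are their right halves. The queries of a site have $l$ in the left half and $u$ in the right half.

For $d\ge2$, split $[\frac12,1)^d$ into equal cubes indexed by $\{0,\dots,dR-1\}^d$. The sites are those with $i_1,\dots,i_{d-1}<R$ and $\sum_ji_j=dR-1$. The queries of a site have $\mathbf l\in[0,\frac12)^d$ and $\mathbf u$ in the site, which has probability $(2dR)^{-d}$. A query of site $\mathbf i$ meets site $\mathbf i'$ only if $\mathbf i'\le\mathbf i$. The index sums are equal, so then $\mathbf i'=\mathbf i$. ∎

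**Lemma 3.7 (Arbitrary Patterns).** *Let $\mathbf a,\mathbf b$ be frequency vectors with common denominator $s$ and $0<\rho=\rho(\mathbf a,\mathbf b)\le1$. Let $m\ge1$ be an integer. Divide a cube into a $\lceil m/\rho\rceil\times m\times\dots\times m$ grid, and label each cell arbitrarily with $\mathbf a$ or $\mathbf b$. One can place at most $se^{Cm}/\rho$ records in the cube so that, for every $\mathbf u$ in the interior of a cell, the records below $\mathbf u$ have the label of that cell as their frequency vector.*

The proof is in Sec. A.1.

Now fix a pair with $\rho\le1$ and $\Delta=|\varphi(\mathbf a)-\varphi(\mathbf b)|\ge C_0\varepsilon$, where $C_0=16(2d)^d$. Take $R=\lfloor\Delta/(C_0\varepsilon)\rfloor$ and apply Lemma 3.7 independently in each site. This gives $T\ge R^\kappa m^d/\rho$ sets of queries, and the answer on each can be either $\varphi(\mathbf a)$ or $\varphi(\mathbf b)$. Since $R\le1/\varepsilon$, Eq. (1) yields
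$$\Sigma_\varphi(n,\varepsilon)\ge\frac c\rho\left(\frac\Delta\varepsilon\right)^\kappa m^d\qquad\text{whenever}\qquad n\ge\frac{s\,e^{Cm}}{\rho\,\varepsilon^\kappa}.\tag{2}$$

#### 3.2.3 Bounding the Size from Above

The main step is to estimate range sums with relative error on most queries.

**Lemma 3.8 (Relative Sums).** *Let $\theta,\eta\in(0,1]$. Give at most $n$ points weights in $[1,2]$, and let $W(\mathbf q)$ be the weight selected by $\mathbf q$. There is a rational-valued model $\hat W$ such that*
$$e^{-\eta}W(\mathbf q)\le\hat W(\mathbf q)\le e^\eta W(\mathbf q)$$
*with probability at least $1-\theta$ over $\mathbf q$. For $d\ge3$ its size is*
$$O\!\left(\theta^{-\kappa}\,\eta^{-1}\log^C(2/\eta)\,\log^dn\right)$$
*bits. For $d\le2$ the bound has an additional factor $\log^C(2/\theta)$.*

*Proof Sketch.* We split a range at a dyadic point into $2^d$ orthants. The weight of an orthant is monotone in its corner, so it crosses a power of two in only $O(H^{1-d}\log n)$ grid cubes of side $H$. In every other cube, an additive approximation is also a relative one. The full proof is in Sec. A.2.

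Taking $\theta=\eta=\varepsilon$ would lose a factor $1/\varepsilon$. We avoid this loss by combining coarse estimates that rarely fail with fine estimates that fail more often.

**Lemma 3.9 (Combining Estimates).** *Let $f$ take values in $[0,1]$, and let $t_j=2^{-j}$. Suppose that $\mathbb P[|f_j-f|>t_j]\le\theta_j$ for $j=1,\dots,J$. Then a fixed function $\hat f$ of $f_1,\dots,f_J$ satisfies*
$$\|\hat f-f\|_1\le t_J+6\sum_{j=1}^J\theta_jt_j.$$

*Proof.* Set $g_0=1/2$. Let $g_j$ be the point of $[g_{j-1}-t_{j-1},\,g_{j-1}+t_{j-1}]$ closest to $f_j$, and let $\hat f=g_J$.

If $f_1,\dots,f_j$ are all accurate at a query, then by induction this interval contains $f$ and $|g_j-f|\le t_j$. If the first inaccurate estimate is $f_j$, then
$$|g_J-f|\le t_{j-1}+\sum_{i\ge j}t_{i-1}\le6t_j.$$
Taking expectations proves the lemma. ∎

#### 3.2.4 Completing the Proof

*Proof of Theorem 3.1.* For a fixed pair and large $n$, Eq. (2) applies with $m=\lfloor c\log n\rfloor$, where $c$ depends only on $d$. Taking the supremum over pairs gives the lower bound $c\,\Phi(C_0\varepsilon)$.

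For the upper bound, assume $\Psi<\infty$. Let $J=\lceil\log_2(2/\varepsilon)\rceil$, so that $\varepsilon/4<t_J\le\varepsilon/2$. For $1\le j\le J$, put
$$\theta_j=\frac{\varepsilon}{12Jt_j},\qquad \delta_j=\frac{(4t_j/\varepsilon)^\kappa}{\Psi}\in[1/\Psi,1].$$
If $\rho(\mathbf a,\mathbf b)\le\delta_j$, then $|\varphi(\mathbf a)-\varphi(\mathbf b)|\le t_j$. Otherwise this pair would give $\Phi(\varepsilon/4)>\Psi$.

For each $v\in V$, apply Lemma 3.8 to the records of value $v$, with unit weights, $\eta=\delta_j/2$ and $\theta=\theta_j/|V|$. Let $f_j$ be $\varphi$ of the normalized vector of estimates, or $0$ if all estimates vanish. With probability at least $1-\theta_j$, all the estimates are accurate. In that case, either the range is empty and $f_j=0$, or the estimated frequencies are within $\rho$-distance $\delta_j$ of the true ones. Thus $|f_j-f_D|\le t_j$, and Lemma 3.9 gives total error at most $\varepsilon$.

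For every $j$ we have $\theta_j^{-\kappa}\delta_j^{-1}=(3J)^\kappa\Psi$. Also, $J$, $\log(2/\theta_j)$ and $\log(2/\delta_j)$ are all $O(\log\Psi)$. The total size is therefore at most $C\Psi\log^C\Psi\,\log^dn$. ∎

*Proof of Corollary 3.2.* Part (a) follows from Theorem 3.11 below.

Suppose $\varphi$ is not support-determined. Then it differs on two vectors with the same support. Subdividing the segment between them at rational points gives a pair with $\rho\le1$ on which $\varphi$ differs. Hence $\Phi(\varepsilon)=\Omega_\varphi(\varepsilon^{-\kappa})$ for small $\varepsilon$.

By definition, $\Phi$ is nonincreasing. It is finite for every $\varepsilon>0$ exactly when $\varphi$ is uniformly continuous in $\rho$. Parts (b) and (c) now follow from Theorem 3.1. ∎

*Proof of Theorem 3.3.* Constants here may depend on $\varphi$. For the lower bound, fix a pair with $\rho\le1$ on which $\varphi$ differs, using the values $\{0,1\}$ for AVG and VAR. Since $n\varepsilon^\kappa\ge n^{1/(\kappa+1)}$, Eq. (2) applies with $m=\Omega(\log n)$.

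For the upper bound, we obtain $f_j$ from a constant number of sums with relative error $\eta_j=ct_j$. For finite $V$ these are the counts of the values, as above. For AVG and VAR they are the sums of the weights $1$, $1+v$ and $1+v^2$. Their ratios give the first two moments to within $O(\eta_j)$.

Keep $J$ as above. For $d\ge3$, take $\theta_j=c\varepsilon2^{3j/4}$. The error is at most $\varepsilon$ if $c$ is small enough. Since $\kappa\ge2$, the size is at most
$$C\varepsilon^{-\kappa}\log^dn\sum_{j\ge1}2^{-3\kappa j/4}\,2^j\,j^C=O(\varepsilon^{-\kappa}\log^dn).$$
For $d\le2$, take $\theta_j=\varepsilon/(12Jt_j)$. Each of the $J$ levels then costs $O(\varepsilon^{-1}\log^dn\,\log^C(1/\varepsilon))$ bits. ∎

### 3.3 Other Aggregation Functions and Neural Networks

#### 3.3.1 MEDIAN Aggregation Function

For nonempty multisets $A,B$, let $xA+yB$ consist of $x$ copies of $A$ and $y$ copies of $B$. A frequency aggregate has a *jump* if, for some $A$ and $B$, the value $\varphi(xA+yB)$ tends to two different limits as $x/y\to1$ from above and from below.

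MEDIAN and MODE have a jump, with $A=\{1\}$ and $B=\{0\}$. So does the quantile at any rational level $r/s\in(0,1)$: let $A$ consist of $s-r$ ones and $B$ of $r$ zeros.

**Theorem 3.10.** *Let $d\ge2$. Let $\varphi$ be a frequency aggregate with a jump on a finite set, or MEDIAN on $[0,1]$. There is $\varepsilon_0>0$ such that, for all large $n$ and all $\varepsilon\in[1/n,\varepsilon_0]$,*
$$\Sigma_\varphi(n,\varepsilon)=\Theta_\varphi(n\log n).$$

*Proof Sketch.* We use $\Theta(n\log n)$ coin flips to generate two point sets whose counts nearly agree on every range. The answer to a query reveals which count is larger. The difference of the counts is a martingale in the coins, and no short description can correlate with it as well as its sign does. The full proof is in Sec. A.3.

#### 3.3.2 Arbitrary Aggregation Functions

A coarser characterization holds with no assumption on $\varphi$ or $V$. Let $\lambda(n,t)$ be the largest $r$ for which there are multisets
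$$M_1\subseteq M_1'\subseteq M_2\subseteq\dots\subseteq M_r\subseteq M_r',\qquad|M_r'|\le n,$$
with $|\varphi(M_i)-\varphi(M_i')|>t$ for every $i$. This is an additive version of the flip number from adversarially robust streaming [7].

**Theorem 3.11.** *For every aggregate and every $0<\varepsilon<1$,*
$$\frac{\lambda(n,C_0\varepsilon)}8\ \le\ \Sigma_\varphi(n,\varepsilon)\ \le\ C\left(\frac{1+\lambda(n,\varepsilon/4)}\varepsilon\right)^{2d}\log\frac2\varepsilon .$$

The proof is in Sec. A.4. It follows that an aggregate has models of bounded (or polylogarithmic) size at every fixed error exactly when its flip numbers are bounded (or polylogarithmic). Support-determined aggregates have $\lambda\le|V|$. MIN and MAX on $[0,1]$ have $\lambda\le1+1/t$.

#### 3.3.3 Neural Networks

**Proposition 3.12.** *Let $B$ be the upper bound on size given by Theorem 3.1 or 3.3, and suppose it is finite. Error $\varepsilon$ is achieved by a ReLU network with two hidden layers, followed by a read-out that does not depend on the database. The network has $O(B)$ nonzero parameters, each a floating point number with $O(\log B)$ bits. For AVG and VAR, the read-out takes $O(\log(1/\varepsilon))$ arithmetic operations and comparisons.*

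The proof is in Sec. A.5.

## 4 Related Work

**Size of Learned Models.** The closest works are [1] and [2]. In our notation, the network of [1] has size of order $\varepsilon^{-2d}$, times a power of a Lipschitz constant determined by the data distribution. Its guarantee includes a sampling error, which for AVG grows as ranges become sparse. Problem 1 is the formulation of [2], whose bounds concern indexing, COUNT and SUM. Hu et al. [14] bound the number of training queries for selectivity under additive error. We know of no earlier matching bounds for AVG or MEDIAN in this setting, and of no classification of aggregates.

**Approximate Range Queries.** Wei and Yi [3] determined the space needed for planar range counting with worst-case additive error. Relative approximations [8, 9] handle all ranges above a selectivity threshold, at a worst-case cost that grows with the inverse of that threshold. Aronov and Har-Peled [10] reduce relative counting to emptiness at geometrically spaced count levels, and Lemma 3.8 also works level by level. Approximate range median structures such as [11] allow error in rank. We measure error in value, as [1] does.

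**Techniques.** Adaptive dyadic subdivision was used by Gao and Wellner [6] to bound the entropy of monotone functions. Geometrically growing weights are a familiar lower bound device, for example in weighted sparsification [12]. The point sets in Theorem 3.10 are binary nets, which Wei and Yi [3] used for an $\Omega(n\log n)$ bound on answering every counting query. Here only a sign is observed, and only on average. Exposing one coordinate digit by digit also appears in Wei's discrepancy bound [4]. Classifying statistics by continuity goes back to Hampel [13], in a different metric.

## 5 Conclusion

For frequency aggregates on a finite set of values, the sensitivity $\Phi$ decides whether a query model needs $O(1)$ bits, $\Theta(\log^dn)$ bits, or more. AVG has a small model on every database, while MEDIAN can require as much space as the data.

The results concern fixed dimension, worst-case databases and the uniform workload. The upper bounds extend to workloads of bounded density after rescaling $\varepsilon$. They come from explicit constructions, and we make no claim about what gradient descent finds. The logarithmic gaps in Theorem 3.1, and in Theorem 3.3 for $d\le2$, remain open.

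## A Proofs

### A.1 Proof of Lemma 3.7

We prescribe the cumulative counts and check that they come from a database.

Let $K=2^{2d+1}$. Define integers $x_0=0$, $x_1=1$ and $x_{i+1}=\lceil(1+K\rho)x_i\rceil$ for $i\ge1$. Define $y_0=0$ and $y_i=K^i$ for $i\ge1$. Index the cells from 1 in each coordinate, and put
$$w(\mathbf i)=x_{i_1}y_{i_2}\cdots y_{i_d}.$$
Let $\mathbf z_{\mathbf i}\in\{s\mathbf a,s\mathbf b\}$ be $s$ times the label of cell $\mathbf i$. For an index with a zero coordinate we have $w(\mathbf i)=0$, and we set $\mathbf z_{\mathbf i}=s\mathbf a$. Define the integer vector
$$\boldsymbol\mu(\mathbf i)=\sum_{\mathbf e\in\{0,1\}^d}(-1)^{|\mathbf e|}\,w(\mathbf i-\mathbf e)\,\mathbf z_{\mathbf i-\mathbf e}.$$

We claim that $\boldsymbol\mu(\mathbf i)\ge\mathbf 0$. Let $r_1=x_{i_1-1}/x_{i_1}$, and let $r_j=y_{i_j-1}/y_{i_j}$ for $j\ge2$. Then $r_1\le1/(1+K\rho)$, and $r_j\le1/K\le2/(1+K\rho)$ for $j\ge2$. Therefore
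$$\sum_{\mathbf e}(-1)^{|\mathbf e|}w(\mathbf i-\mathbf e)=w(\mathbf i)\prod_j(1-r_j)\ge w(\mathbf i)\,\frac{2^{1-d}K\rho}{1+K\rho},$$
$$\sum_{\mathbf e\ne\mathbf 0}w(\mathbf i-\mathbf e)\le w(\mathbf i)\,\frac{2^{d+1}}{1+K\rho}.$$
Since $e^\rho-1\le2\rho$, we also have $|\mathbf z_{\mathbf i-\mathbf e}-\mathbf z_{\mathbf i}|\le2\rho\,\mathbf z_{\mathbf i}$ coordinatewise. Hence
$$\boldsymbol\mu(\mathbf i)\ge\frac{\rho\,w(\mathbf i)}{1+K\rho}\left(2^{1-d}K-2^{d+2}\right)\mathbf z_{\mathbf i}=\mathbf 0.$$

Place $\mu_v(\mathbf i)$ records of value $v$ at the lower corner of cell $\mathbf i$. By telescoping, the records below an interior point of cell $\mathbf i$ have count vector $w(\mathbf i)\mathbf z_{\mathbf i}$. This has the required frequencies.

Finally, induction gives $x_i\le i(1+K\rho)^i$, and $\lceil m/\rho\rceil\le2m/\rho$. The number of records is thus at most
$$s\,\frac{2m}\rho\,e^{2Km}K^{(d-1)m}\le\frac{s\,e^{Cm}}\rho.\qquad∎$$

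### A.2 Proof of Lemma 3.8

We use the following bound on additive approximations.

**Fact A.1 ([5]).** *Let $\nu$ be a finitely supported probability measure on $\mathbb R^d$, and let $0<\eta\le1$. There is a multiset of $O(\eta^{-1}\log^{2d}(2/\eta))$ points in the support of $\nu$ whose uniform measure is within $\eta$ of $\nu$ on every axis-parallel box.*

We first treat orthants. Let $F(\mathbf x)$ be the weight of the points $\mathbf p\le\mathbf x$, and let $\Lambda=\lceil2+\log_2n\rceil$.

**Lemma A.2.** *$F$ can be approximated within a factor $e^{\pm\eta}$, outside a subset of $[0,1]^d$ of volume at most $\theta$, using $O(\Lambda^d\theta^{1-d}\eta^{-1}\log^C(2/\eta))$ bits if $d\ge2$. If $d=1$, there is an additional factor $\log^2(2/\theta)$.*

*Proof.* Put $g=0$ where $F=0$, and $g=1+\lfloor\log_2F\rfloor$ elsewhere. The function $g$ is monotone and takes values in $\{0,\dots,\Lambda\}$. The *increment* of a cube $[\mathbf x^-,\mathbf x^+]$ is $g(\mathbf x^+)-g(\mathbf x^-)$.

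The grid cubes of side $H$ form at most $dH^{1-d}$ chains in the direction $(1,\dots,1)$. Increments telescope along each chain, so
$$\sum_{\text{cubes of side }H}\text{increment}\ \le\ d\Lambda H^{1-d}.\tag{3}$$

*Subdivision.* Choose powers of two $H_0\in(1/(2\Lambda),1/\Lambda]$ and $h\in(c\theta/(2\Lambda),c\theta/\Lambda]$, where $c$ is small. Start from the grid of side $H_0$. Repeatedly split into $2^d$ children every cube that has positive increment and side greater than $h$.

There are $O(\Lambda H^{1-d})$ cubes of each side $H$ in this subdivision. For $H<H_0$ this follows from Eq. (3) applied to their parents. For $H=H_0$ it follows from $H_0^{-1}\le2\Lambda$. The leaves with positive increment have side $h$, so their total volume is at most $d\Lambda h$. We output 0 on them.

*Storing the subdivision.* Store $g$ at the vertices of the initial grid, using unary differences along lines parallel to the first axis. This takes $O(\Lambda^d)$ bits. For each cube that is split, store $g$ at the $3^d$ vertices of its children, as unary offsets from $g(\mathbf x^-)$. By Eq. (3), this takes $O(\Lambda H^{1-d})$ bits at side $H$. These values determine the subdivision.

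*Estimates in a leaf.* Consider a leaf $Q=[\mathbf x^-,\mathbf x^+]$ with side $H=2^jh$ and increment zero. If $g=0$ on $Q$, we output 0, which is exact. Otherwise $F\ge F(\mathbf x^+)/2$ on $Q$.

Move each point $\mathbf p\le\mathbf x^+$ to the coordinatewise maximum of $\mathbf p$ and $\mathbf x^-$, and discard the other points. This gives a measure on $Q$ of mass $F(\mathbf x^+)$, and it leaves $F$ unchanged on $Q$. Normalize this measure and apply Fact A.1 with error $\eta/8$. We obtain $m_Q$ points, where $m_Q\le m=O(\eta^{-1}\log^{2d}(2/\eta))$. Give each of them weight $F(\mathbf x^+)/m_Q$. Their weight below $\mathbf x$ is within a factor $1\pm\eta/4$ of $F(\mathbf x)$, for every $\mathbf x\in Q$.

Store the common weight in floating point, to relative precision $\eta/4$. Since $g$ is known, this takes $O(\log(2m/\eta))$ bits. The estimate remains within a factor $e^{\pm\eta}$.

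Next, round the coordinates of the points to a dyadic grid whose spacing is between $2^{-j}h/(2m)$ and $2^{-j}h/m$. Relative to $Q$, each point then takes $O(j+\log(2m))$ bits. Rounding changes the estimate only on $dm$ slabs of $Q$, whose total volume is at most $d\,2^{-j}hH^{d-1}$.

*Totals.* The exceptional volume is $O(\Lambda h\sum_j2^{-j})$, which is at most $\theta$ when $c$ is small. The number of bits is
$$O\Big(\Lambda^d+\sum_{j=0}^{\log_2(H_0/h)}\Lambda\,(2^jh)^{1-d}\,m\,\big(j+\log(2m/\eta)\big)\Big).$$
For $d\ge2$ the sum is within a constant factor of its first term. For $d=1$ it has $O(\log(2/\theta))$ terms. In both cases the stated bound follows. ∎

**From Orthants to Ranges.** Let $I_j$ be the smallest dyadic interval containing $l_j$ and $u_j$. We call $I=\prod_jI_j$ the *anchor* of the query. A given anchor of volume $v$ occurs with probability $2^{-d}v^2$. There are $1/v$ anchors with the same *shape*, that is, the same tuple of side lengths.

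Given $I$, the endpoints $l_j$ and $u_j$ are independent and uniform in the left and right halves of $I_j$. The center of $I$ divides it into $2^d$ children. After reflection and rescaling, the part of the query in each child is a uniformly random orthant.

We apply Lemma A.2 to the points of each child, with a failure probability $\theta_I$ chosen below, and add the $2^d$ estimates. If all of them are within a factor $e^{\pm\eta}$, so is their sum. If $\theta_I>1$, we store nothing for $I$ and output 0. In either case, a shape of volume $v$ contributes at most $v\theta_I$ to the failure probability.

*The case $d\ge3$.* Take $\theta_I=c\theta v^{-2/3}$. The sum of $v^{1/3}$ over all shapes is finite, so the failure probability is at most $\theta$ when $c$ is small. The size is $O(\Lambda^d\eta^{-1}\log^C(2/\eta))$ times
$$\sum_{\text{shapes}}v^{-1}\theta_I^{1-d}\le C\theta^{1-d}\sum_{\text{shapes}}v^{1/3}=O(\theta^{1-d}).$$

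*The case $d\le2$.* Let $J=\lceil\log_2(2d/\theta)\rceil$. Discard the anchors that have a side of length at most $2^{-J}$. Their total probability is at most $d2^{-J}\le\theta/2$. For the remaining $J^d$ shapes, take $\theta_I=\theta/(2J^dv)$, which adds failure probability at most $\theta/2$. Each stored shape has $v^{-1}\theta_I^{1-d}\le v^{-1}\theta_I^{-1}=2J^d/\theta$. Summing over shapes gives the stated size. ∎

### A.3 Proof of Theorem 3.10

**Upper Bound.** Round all positions to a grid of spacing $c\varepsilon/n$. The set of selected records changes with probability at most $\varepsilon/2$. For MEDIAN on $[0,1]$, also round the values to within $\varepsilon/2$. The rounded database takes $O(n\log(n/\varepsilon))=O(n\log n)$ bits.

**Random Point Sets.** Let $N=2^m$, and take $N$ points with heights $(i+\frac12)/N$ for $0\le i<N$. We choose their horizontal coordinates in $m$ rounds.

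Before round $r\in\{0,\dots,m-1\}$, each point is assigned to a horizontal dyadic interval $I$ of length $2^{-r}$. We maintain that each $I$ holds exactly one point from each dyadic height interval of length $2^r/N$. So for each dyadic height interval $J$ of length $2^{r+1}/N$, the interval $I$ holds two points with heights $y^-<y^+$ in $J$. An independent fair sign $\xi_{I,J}$ sends one of them to each half of $I$, with the lower point going left when $\xi_{I,J}=1$. After the last round, each interval holds one point, which we place at its midpoint.

Let $F(x,y)$ count the points in $[0,x]\times[0,y]$. Define
$$T_I(x)=\frac{\operatorname{dist}(x,\mathbb R\setminus I)}{|I|},\qquad\psi_{I,J}(x,y)=T_I(x)\,\mathbf 1[y^-\le y<y^+],\qquad M=\sum_{r,I,J}\xi_{I,J}\psi_{I,J}.$$
Imagine each point spread uniformly over its current interval. Moving it to the left or right half of $I$ changes its mass in $[0,x]$ by $T_I(x)$ or $-T_I(x)$. Summing over all rounds gives
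$$|F-Nxy-M|\le2.\tag{4}$$

The functions $\psi_{I,J}$ of round $r$ are determined by the earlier rounds. They are bounded by $1/2$, and they are supported on the disjoint rectangles $I\times J$, each of area $2/N$.

By induction, $y^-$ and $y^+$ are each uniform on the heights in their halves of $J$. Hence $\mathbb E(y^+-y^-)=|J|/2$. Since $\int T_I^2=|I|/12$, orthogonality of martingale differences gives $\mathbb E\|M\|_2^2=m/24$. Norms and inner products in the rest of this proof are over $[0,1]^2$.

Take an independent copy $F',M'$ of the construction, and set
$$Z=M-M',\qquad s=\operatorname{sign}(2F+1-2F').$$
Then $\mathbb E\|Z\|_2^2=m/12$. At each $(x,y)$, the value $Z$ is a sum of $2m$ martingale differences bounded by $1/2$. So $\mathbb E\|Z\|_4^4=O(m^2)$ by Azuma's inequality. Hölder's inequality then gives $\mathbb E\|Z\|_1\ge c_1\sqrt m$ for an absolute constant $c_1>0$. By Eq. (4), $sZ\ge|Z|-O(1)$, and therefore
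$$\mathbb E\langle s,Z\rangle\ge c_1\sqrt m-O(1).\tag{5}$$

**The Database.** Let $A,B$ witness the jump, with limits $\alpha+\beta$ from above and $\alpha-\beta$ from below, where $\beta\ne0$. Put two copies of $A$ at each point of the first set, two copies of $B$ at each point of the second, and one more copy of $A$ at the origin.

Embed the square in the site of Lemma 3.6 with $R=1$. Coordinates $3,\dots,d$ of every record equal those of the lower corner of the site. Choose $m$ as large as possible so that there are at most $n$ records. Then $N=\Theta_\varphi(n)$.

A query of this site whose upper corner corresponds to $(x,y)$ selects $(2F+1)A+2F'B$. By Eq. (4), both $F$ and $F'$ equal $Nxy+O(m)$. So on the region $xy\ge N^{-1/2}$, which has area $1-o(1)$, the answer is $\alpha+\beta s+o(1)$, uniformly over the signs.

Suppose that models of $S$ bits achieve error $\varepsilon$. Restrict each model to the queries of the site, and average it over all coordinates other than $x$ and $y$. Then subtract $\alpha$, divide by $\beta$ and clip to $[-1,1]$. This gives a fixed family $\mathcal G$ of at most $2^S$ functions. For every outcome of the signs, some $\hat g\in\mathcal G$ satisfies
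$$\|\hat g-s\|_2^2\le2\|\hat g-s\|_1\le C\varepsilon/|\beta|+o(1).\tag{6}$$

**Separating the Rounds.** Let $E_j$ be the operator that averages over dyadic intervals of length $2^{-j}$ in the variable $x$, with $E_j=0$ for $j<0$. For an integer $w\ge1$, let $P_r=E_{r+w}-E_{r-w}$. Each $P_r$ is an orthogonal projection. Each difference $E_j-E_{j-1}$ occurs in at most $2w$ of them, so
$$\sum_r\|P_rg\|_2^2\le2w\|g\|_2^2.\tag{7}$$
For $|I|=2^{-r}$, the function $T_I$ has slope at most $2^r$ and integral $|I|/4$. Thus
$$\|T_I-P_rT_I\|_2^2=\|T_I-E_{r+w}T_I\|_2^2+\|E_{r-w}T_I\|_2^2\le(4^{-w}+2^{-w})|I|.$$

Define $Y$ in the same way as $Z$, with each $\psi_{I,J}$ of round $r$ replaced by $P_r\psi_{I,J}$. Orthogonality of martingale differences gives $\mathbb E\|Z-Y\|_2^2\le2^{2-w}m$. Since $\|\hat g\|_2\le1$, Eqs. (5) and (6) and the Cauchy–Schwarz inequality give
$$\mathbb E\langle\hat g,Y\rangle\ge\left(c_1-\sqrt{C\varepsilon/|\beta|}-2^{1-w/2}-o(1)\right)\sqrt m\ \ge\ \frac{c_1}2\sqrt m.\tag{8}$$
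The last step holds when $w$ is a large absolute constant, $\varepsilon\le\varepsilon_0$ and $m$ is large.

**Counting Models.** Fix $g\in\mathcal G$. The inner product $\langle g,Y\rangle$ is a martingale in the signs. Its coefficients $\pm\langle P_rg,\psi_{I,J}\rangle$ are determined by earlier rounds.

Within one round, the $\psi_{I,J}$ have disjoint supports and squared norm at most $1/(2N)$. So the squared coefficients of that round sum to at most $\|P_rg\|_2^2/(2N)$. By Eq. (7), the sum over all rounds of both copies is at most $2w/N$, for every outcome. It follows that
$$\mathbb E\,e^{\tau\langle g,Y\rangle}\le e^{\tau^2w/N}\qquad\text{for all }\tau>0.$$
Summing over $\mathcal G$ and using Jensen's inequality, we get
$$\mathbb E\max_{g\in\mathcal G}\langle g,Y\rangle\le\inf_{\tau>0}\left(\frac{S\ln2}\tau+\frac{\tau w}N\right)\le2\sqrt{wS/N}.$$
Comparing with Eq. (8) gives $S\ge c_1^2Nm/(16w)=\Omega_\varphi(n\log n)$. ∎

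### A.4 Proof of Theorem 3.11

**Lower Bound.** Take a chain with $r=\lambda(n,C_0\varepsilon)$, and assume $r\ge1$. Cut the site of Lemma 3.6 with $R=1$ into $r$ equal slabs along the first axis. For each $i$, choose $N_i\in\{M_i,M_i'\}$, and let $N_0=\emptyset$. Place the values $N_i\setminus N_{i-1}$ at the lower corner of slab $i$. A query of the site whose upper corner is in the interior of slab $i$ selects $N_i$. Eq. (1) now applies with $T=r$, $p=(2d)^{-d}$ and $\Delta=C_0\varepsilon$.

**Upper Bound.** Write $\lambda=\lambda(n,\varepsilon/4)$. Represent a query by $\mathbf z=(\mathbf 1-\mathbf l,\mathbf u)\in[0,1]^{2d}$, where the range is empty if some $l_j\ge u_j$. The selected multiset increases with $\mathbf z$.

On a grid of side $h$, store $f_D$ at the lower corner of each cell, to precision $\varepsilon/4$, and output that value throughout the cell. Call a cell *bad* if $f_D$ somewhere in it differs from its value at the lower corner by more than $\varepsilon/4$.

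The cells form at most $2dh^{1-2d}$ diagonal chains. By the definition of $\lambda$, each chain has at most $\lambda$ bad cells. So the bad cells have probability at most $2^{d+1}d\lambda h$, which is at most $\varepsilon/2$ for a suitable $h=\Theta(\varepsilon/(1+\lambda))$. The error on every other cell is at most $\varepsilon/2$. The model takes $O(h^{-2d}\log(2/\varepsilon))$ bits. ∎

### A.5 Proof of Proposition 3.12

Each estimate $\hat W$ in Sec. A.2 is a sum with one term for each stored point. The term is the weight of the point times the indicator of an axis-parallel box in $(\mathbf l,\mathbf u)$-space. This box expresses that the query has the right anchor, that the relevant corner lies in the right leaf, and that the corner dominates the point.

Over all the estimates there are $O(B)$ terms. Their corners have $O(\log B)$ bits. Their weights have mantissas of $O(\log B)$ bits and exponents of $O(\log\log n+\log B)=O(\log B)$ bits.

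Let $\sigma$ be the ReLU function. Replace the indicator of each box $\prod_{j=1}^{2d}[a_j,b_j]$ by
$$\sigma\Big(1-L\sum_{j=1}^{2d}\big(\sigma(a_j-q_j)+\sigma(q_j-b_j)\big)\Big),$$
which is a two-sided version of the g-unit of [1]. It agrees with the indicator outside a set of probability $O(1/L)$.

Run the construction with every failure probability halved, which changes its size by a constant factor. Let $L$ be a power of two of order $CB/\min_j\theta_j$, so that $\log L=O(\log B)$. Then each estimate computed by the network meets its original failure probability.

The read-out computes $f_1,\dots,f_J$ from these estimates as in Sec. 3.2.4, and combines them by Lemma 3.9. It does not depend on $D$. For AVG and VAR it takes a constant number of operations for each of the $J=O(\log(1/\varepsilon))$ levels. ∎
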